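# Convergence of Successively Pruned Q-Learning: Using the Noise Tail to Shorten the Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Successively pruned Q-learning evaluates the current greedy action by the smallest of its last $K$ estimates. Xue, Zhang and Dong derive its almost sure convergence from two stochastic approximation lemmas, which rest on lemmas of Jaakkola, Jordan and Singh. This paper proves the same theorem directly. 1) The sampling noise is measured at the optimal Q-function, so its weighted series converges without any bound on the iterates. 2) Adding the tail of this series to the error cancels the noise exactly. 3) Three short deterministic steps finish the proof. The only convergence theorem used is the one for martingales bounded in $L^2$. The proof covers every $K$, every discount factor in $(0,1)$, random asynchronous step sizes and unbounded rewards of finite variance.

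## KEYWORDS

Q-learning; Successively pruned Q-learning; Almost sure convergence; Stochastic approximation

## 1 INTRODUCTION

Q-learning [12] estimates the optimal action values of a Markov decision process from sampled transitions. Its target is a maximum of noisy estimates and tends to be too large. To counter this, Xue, Zhang and Dong [14] introduced *successively pruned Q-learning*, which selects an action with the current table and takes the least value of that action in the last $K$ tables. Their Theorem 1 states that the algorithm still converges to the optimal values.

The pruned target, however, can magnify errors, so the usual contraction argument does not apply directly. The proof in [14] treats a recursion with memory, extends the result to noisy recursions through lemmas of [4], and then checks conditions on the conditional mean and variance of the update. We replace this chain by an argument along a single sample path. Section 2 fixes the model, and Section 3 contains all the probability. Section 4 proves the theorem, Section 5 extends it to other targets, and Section 6 concludes. The simplifications are as follows:

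- The noise is removed by one identity. No stochastic approximation theorem or convergence result for an averaged noise process is needed.
- Boundedness follows from an ordinary induction, even for unbounded rewards. There is no rescaling, and no variance estimate involves the iterates.
- Convergence follows from one inequality $L\le\gamma L$ for the upper limit $L$ of the error. There is no induction over epochs and no separate lemma on recursions with memory.

**Related Work.** We know of no proof of this theorem other than that of [14]. A second one could be assembled from the boundedness theorem of Tsitsiklis [10] and the lemma of Singh et al. [8], which allows a vanishing perturbation of the target. That route leaves its rescaling and contraction arguments inside the cited results. The theorem of Lan et al. [6] allows targets built from past tables, but requires a nonexpansive target, which Section 4.1 rules out here.

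Direct proofs exist for ordinary Q-learning, the case $K=1$. Regehr and Ayoub [7] treat deterministic rewards using the action-replay process and the Robbins–Monro theorem. Belomestny et al. [1] use martingale convergence and weighted sums of the noise, in a lemma that assumes a bounded process.

The individual devices below have earlier sources. Measuring the noise at the fixed point goes back at least to Szepesvári and Littman [9], and is central to Wainwright's pathwise analysis [11] of monotone contractive updates. These two works are the closest to ours in method. They, like Chandak [2], compare the iterates with an auxiliary averaging process that needs its own analysis. We use the tail of the noise series instead, a form of the perturbed state method of Kushner and Yin [5]. Gosavi [3] bounds Q-learning iterates by induction. Treating a modified target as a vanishing perturbation follows [8], and inequality (7) is the splitting in Equation (15) of [14]. Our contribution is to combine these devices so that the general convergence theorems become unnecessary.

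## 2 MARKOV DECISION PROCESS

Let $S$ and $A$ be finite sets of states and actions, and write $x=(s,a)$ for a pair. Let $P(\cdot\mid x)$ be the law of the next state, $R(x)$ the mean reward and $\gamma\in(0,1)$ the discount factor. The optimal values are defined by Bellman's equation

$$
Q^*(x)=R(x)+\gamma\sum_{s'\in S}P(s'\mid x)V^*(s'),\qquad V^*(s)=\max_a Q^*(s,a). \tag{1}
$$

Throughout, $\|\cdot\|$ is the maximum norm, and tables are multiplied entry by entry.

We use the standard sampling model, which is implicit in [14]. Let $(\mathcal F_n)_{n\ge0}$ be a filtration, where $\mathcal F_n$ records everything known just before the outcome of step $n$. At that step, each pair $x$ has an $\mathcal F_n$-measurable step size $\alpha_n(x)\ge 0$. It also has a reward $r_n(x)$ and a next state $s'_n(x)$, both $\mathcal F_{n+1}$-measurable. On the event $\{\alpha_n(x)>0\}$,

$$
\Pr\{s'_n(x)=s'\mid\mathcal F_n\}=P(s'\mid x),\quad
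E\{r_n(x)\mid\mathcal F_n\}=R(x),\quad
\operatorname{Var}\{r_n(x)\mid\mathcal F_n\}\le\sigma^2. \tag{2}
$$

There are finitely many pairs, so the hypothesis $\operatorname{Var}\{r\}<\infty$ of [14] supplies the constant $\sigma$.

A pair that is not updated has $\alpha_n(x)=0$, and its unused sample may be given any fixed value. The model therefore includes both learning along one trajectory and synchronous updates.

## 3 ANALYSIS OF SAMPLING NOISE

This section defines the noise and shows that its weighted series converges.

### 3.1 Noise at the optimal value

Define

$$
\xi_n(x)=r_n(x)+\gamma V^*(s'_n(x))-Q^*(x). \tag{3}
$$

By (1) and (2), on $\{\alpha_n(x)>0\}$ we have $E\{\xi_n(x)\mid\mathcal F_n\}=0$ and $E\{\xi_n(x)^2\mid\mathcal F_n\}\le v^2$, where $v=\sigma+\|Q^*\|$. This bound does not involve the learned tables.

### 3.2 Accumulated noise

We use one textbook fact: a real martingale $(M_n)$ with $\sup_n E\{M_n^2\}<\infty$ converges almost surely to a finite limit [13, Section 12.1].

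**Lemma 1.** *If $\sum_n\alpha_n(x)^2<\infty$ almost surely, then $\sum_n\alpha_n(x)\xi_n(x)$ converges almost surely.*

*Proof.* Omit $x$. For a positive integer $j$, let $\beta_n=\alpha_n$ if $\sum_{m\le n}\alpha_m^2\le j$, and $\beta_n=0$ otherwise. Then $\beta_n$ is $\mathcal F_n$-measurable and $\sum_n\beta_n^2\le j$. The partial sums of $\sum_n\beta_n\xi_n$ form a martingale with second moments at most $jv^2$, so they converge almost surely. On almost every path, $(\beta_n)=(\alpha_n)$ for some $j$. ∎

When the lemma applies to every pair, the tails $T_n=\sum_{m\ge n}\alpha_m\xi_m$ exist almost surely and satisfy

$$
\|T_n\|\to0,\qquad T_{n+1}=T_n-\alpha_n\xi_n. \tag{4}
$$

The tail depends on future samples. This is harmless, because no further expectation will be taken.

## 4 SUCCESSIVELY PRUNED Q-LEARNING

Fix an integer $K\ge1$ and any initial table $Q_0$. The algorithm of [14] forms the target

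$$
a_n(s)\in\operatorname*{argmax}_a Q_n(s,a),\qquad
Y_n(s)=\min_{0\le k<K}Q_{n-k}(s,a_n(s)), \tag{5}
$$

and performs the update

$$
Q_{n+1}(x)=(1-\alpha_n(x))Q_n(x)+\alpha_n(x)\big[r_n(x)+\gamma Y_n(s'_n(x))\big]. \tag{6}
$$

Ties may be broken in any way. We use (5) only for $n\ge K-1$, so the convention for tables with negative index does not matter.

### 4.1 Error analysis of the pruned target

Put $V_n(s)=\max_aQ_n(s,a)$. This is the $k=0$ term in (5), and $\|V_n-V^*\|\le\|Q_n-Q^*\|$. The triangle inequality through $V_n$ gives

$$
\|Y_n-V^*\|\le\|Q_n-Q^*\|+\max_{0\le k<K}\|Q_n-Q_{n-k}\|. \tag{7}
$$

The last term is the obstacle to a contraction argument. Take $K=2$ and one state with two actions whose rewards are $0$ and $-3$, so that $Q^*=(0,-3)$ and $V^*=0$. The tables $Q_{n-1}=(-2,-5)$ and $Q_n=(-2,-1)$ are both at distance $2$ from $Q^*$, yet $Y_n=-5$. Thus the target is not a nonexpansive function of the tables. The proof below shows that the last term of (7) tends to zero before it shows that $Q_n$ converges.

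### 4.2 Convergence of successively pruned Q-learning

The following is Theorem 1 of [14]. The process said there to converge to zero is the error $Q_n-Q^*$.

**Theorem 1.** *Let $Q_n$ follow (5) and (6), for any fixed $K\ge 1$, under these conditions:*

*1). $S$ and $A$ are finite.*

*2). Almost surely, for every pair $x$, $\alpha_n(x)\in[0,1]$, $\sum_n\alpha_n(x)=\infty$ and $\sum_n\alpha_n(x)^2<\infty$.*

*3). $\gamma\in(0,1)$, and the samples satisfy (2) with $\sigma<\infty$.*

*Then $Q_n\to Q^*$ with probability one.*

*Proof.* By Lemma 1, almost every path satisfies both condition 2) and (4). Fix such a path. All constants below may depend on it. By (3) and (6),

$$
Q_{n+1}-Q^*=(1-\alpha_n)(Q_n-Q^*)+\alpha_n\big[\xi_n+\gamma(Y_n-V^*)(s'_n)\big].
$$

Adding $T_{n+1}=T_n-\alpha_n\xi_n$ cancels the noise and leaves

$$
Z_{n+1}=(1-\alpha_n)Z_n+\alpha_nU_n, \tag{8}
$$

where

$$
Z_n=Q_n-Q^*+T_n,\qquad U_n=T_n+\gamma(Y_n-V^*)(s'_n).
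$$

Since $T_n\to0$, it suffices to show that $Z_n\to0$.

*Step 1: $Z_n$ and $U_n$ are bounded.* Let $c=2\|Q^*\|+2\sup_m\|T_m\|$, which is finite. For $n\ge K-1$, each $Y_n(s)$ is an entry of some table $Q_m=Z_m+Q^*-T_m$ with $0\le m\le n$. Hence

$$
\|U_n\|\le\gamma\max_{0\le m\le n}\|Z_m\|+c.
$$

Choose $B\ge\max_{0\le m<K}\|Z_m\|$ so large that $\gamma B+c\le B$. If $n\ge K-1$ and $Z_0,\dots,Z_n$ have norm at most $B$, then so does $U_n$, and so does $Z_{n+1}$ by (8). By induction, $\|Z_n\|\le B$ and $\|U_n\|\le B$ for all $n\ge K-1$.

*Step 2: the effect of pruning vanishes.* Square summability gives $\|\alpha_n\|\to0$, so (8) yields

$$
\|Z_{n+1}-Z_n\|\le2B\|\alpha_n\|\to0.
$$

Since $T_n\to0$, also $\|Q_{n+1}-Q_n\|\to0$. As $K$ is fixed, the last term of (7) tends to zero. Using $T_n\to0$ once more, we obtain

$$
\|U_n\|\le\gamma\|Z_n\|+o(1). \tag{9}
$$

*Step 3: the upper limit is zero.* Let $L=\limsup_n\|Z_n\|\le B$, and take any $b>\gamma L$. By (9), there is $N\ge K-1$ with $\|U_n\|\le b$ for all $n\ge N$. For such $n$ and every $x$, (8) gives

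$$
|Z_{n+1}(x)|-b\le(1-\alpha_n(x))\big(|Z_n(x)|-b\big).
$$

Iterating and using $1-t\le e^{-t}$,

$$
|Z_{n+1}(x)|-b\le B\exp\Big(-\sum_{m=N}^{n}\alpha_m(x)\Big)\to0.
$$

There are finitely many pairs, so $L\le b$. Letting $b\downarrow\gamma L$ gives $L\le\gamma L$. Since $L$ is finite and $\gamma<1$, we conclude that $L=0$. ∎

## 5 GENERALIZED TO OTHER TARGETS

The proof used only two properties of (5), so it also gives the following statement.

**Corollary 1.** *Theorem 1 remains true with (5) replaced by any real-valued targets $Y_n$ that almost surely satisfy these conditions:*

*1). $\|Y_n\|\le\max_{0\le m\le n}\|Q_m\|$ for all large $n$.*

*2). If $\|Q_{n+1}-Q_n\|\to0$, then $\|Y_n-V_n\|\to0$.*

*Proof.* Start the induction of Step 1 at an index from which 1) holds, with $B$ bounding all $\|Z_m\|$ up to that index. In Step 2, replace (7) by $\|Y_n-V^*\|\le\|Q_n-Q^*\|+\|Y_n-V_n\|$ and apply 2). Step 3 is unchanged, with $N$ taken beyond the starting index. ∎

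This covers a second natural reading of the algorithm, in which each pair keeps its own last $K$ values and shifts them only when that pair is updated. Every pair is updated infinitely often, because its step sizes have infinite sum. Thus all stored values are eventually entries of $Q_0,\dots,Q_n$, which gives 1). Each stored value differs from the current one by at most $K-1$ increments, made at times that tend to infinity with $n$, which gives 2).

Under either reading, the minimum may also be replaced by any convex combination of the stored values.

## 6 CONCLUSION

The convergence theorem of [14] follows, under its original hypotheses, from the convergence of one martingale series for each state-action pair. Once the tail of that series is added to the error, each update is a convex combination of bounded quantities. Successive tables therefore become close, the effect of pruning vanishes, and the discount factor forces the error to zero. The argument concerns tabular convergence only, and does not address the bias analysis or the deep learning variants in [14].
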